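\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Oracle}{\mathsf{O}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\Carcond}{\textsf{CAR-Cond}}
\newcommand{\Bonus}{\textsf{Bonus-Cond}}
\newcommand{\Play}{\textsf{Play}}

\title{A Simpler Proof for Condorcet Winner Identification\\ in Combinatorial Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit combinatorial pure exploration for dueling bandits (CPE-DB), in which noisy duels between candidates are used to find the best assignment of candidates to positions. The main theorem of Chen, Du, Huang and Zhao (2020) states that their algorithm \Carcond{} finds the Condorcet winner within a gap-dependent number of duels, and their implementation takes polynomial time per round. We give a short proof of both statements, for the same algorithm and the same bound. For the sample complexity, one comparison of two intervals gives correctness and termination together. For the running time, one telescoping sum replaces subgradient ascent with approximate Frank--Wolfe projections. We then show that the same guarantee can be reached without any max-min value: it suffices to give an edge a small bonus, and to discard it if most best responses still avoid it. The only results used without proof are Hoeffding's inequality and the Hungarian method.
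\end{abstract}

\section{Introduction}

Pure exploration in multi-armed bandits asks for the best arm at a prescribed confidence level \citep{evendar}. In its combinatorial version the target is the best set of arms in a structured family \citep{chen14}, and in dueling bandits the feedback consists of noisy comparisons \citep{yue}. \citet{cdhz} join the two in the CPE-DB problem. A learner has to fill several positions with distinct candidates, and can only observe duels between two candidates for one position.

Their main theorem (Theorem~4 of their paper) concerns the Condorcet winner, the matching that beats every other matching. There are exponentially many matchings, and preferences need not be transitive. \Carcond{} therefore decides the edges one at a time, using the values of zero-sum games on matching polytopes. The original proof has a statistical part and a computational part (their Appendices~C.1 and~C.2), each with four lemmas. Our contributions are the following.

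\begin{enumerate}[(1).]
\item We prove the sample complexity theorem for \Carcond{} with any admissible oracle (Theorem~\ref{thm:car}). The original proof treats correctness and progress separately, each for edges inside and outside the winner. We keep its idea of substituting the winner for either player, and obtain all four cases from one comparison of two intervals.

\item We implement the oracle by a single loop whose auxiliary point may leave the matching polytope (Corollary~\ref{cor:oracle}). This removes the projection onto the polytope, the Frank--Wolfe convergence theorem, and the analysis of accumulated projection errors. The number of matching computations for accuracy $\varepsilon$ also drops from order $\varepsilon^{-6}$ to order $\varepsilon^{-2}$.

\item We give a rejection-only algorithm, \Bonus{}, with the same guarantee (Theorem~\ref{thm:bonus}). It needs no max-min oracle, no accepted set and no pair of confidence matrices, and its analysis comes down to one scalar inequality.
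\end{enumerate}

Items (1) and (2) form the complete proof of the original result. Item (3) is an alternative for a reader who wants the guarantee and is free to choose the algorithm. We do not treat the Borda winner results or the verification refinement of \citet{cdhz}.

\subsection{Related Works}

\paragraph{Combinatorial pure exploration}
The per-edge gaps originate in \citet{chen14}, and sampling all undecided arms in each round is the successive elimination scheme of \citet{evendar}. For numerical rewards, \citet{cao} test each arm through a feasibility problem, which they solve by online learning with a linear optimization oracle. This is the closest precedent we know for the design of \Bonus{}.

\paragraph{Dueling bandit}
For a single position, Condorcet winner identification is studied by \citet{karnin}, \citet{maiti} and \citet{saad}, who obtain sharper bounds in that case. \citet{dudik} view a preference matrix as a skew-symmetric game. For matchings with known preferences, such games are solved by linear programming in the work on popular matchings \citep{kmn,bb}. We know of no proof of the theorem of \citet{cdhz} other than their own.

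\paragraph{Games with linear optimization oracles}
The loop that we use is due to \citet{jn}. Lemma~\ref{lem:play} is their scheme for affine operators (Section~3.3.5 and Corollary~2 of the arXiv version), specialized to a cube; see also \citet{cjn} and \citet{gs}. We prove it directly, with the telescoping argument of online gradient descent \citep{zinkevich}. What we add is its use in CPE-DB and the bonus test.

\section{Problem Formulation}

We use the model of \citet{cdhz}. A bipartite graph with edge set $E$, $|E|=m$, joins candidates to $\ell$ positions, and $E_j$ is the set of edges at position $j$. A \emph{pair} is a set of two distinct edges at the same position. Let $K$ be the number of pairs. We assume $K\ge1$, since otherwise there is nothing to learn. In a duel of the pair $\{e,e'\}$, the edge $e$ wins with unknown probability $p_{e,e'}=1-p_{e',e}$, independently of all other duels. The matrix $P\in[0,1]^{m\times m}$ has entries $p_{e,e'}$ on pairs, $\frac12$ on the diagonal, and $0$ elsewhere.

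Let $\cM\neq\emptyset$ be the family of matchings that cover all positions. We identify a matching with its indicator vector in $\{0,1\}^m$, and write
\[
f(x,y,Q):=\frac1\ell\,x^TQy,\qquad
\cM(A,R):=\{M\in\cM: A\subseteq M,\ M\cap R=\emptyset\}.
\]
Thus $f(M,M',P)$ is the probability that $M$ beats $M'$ at a uniformly random position, and $f(M,M',P)+f(M',M,P)=1$.

\paragraph{Condorcet winner}
We assume that some $M_*\in\cM$ satisfies $f(M_*,M,P)>\frac12$ for all $M\in\cM\setminus\{M_*\}$. Given the graph and $\delta\in(0,1)$, the learner must output $M_*$ with probability at least $1-\delta$. Its sample complexity is the number of duels that it plays.

\section{Efficient Exploration for Condorcet Winner}\label{sec:main}

In this section, we first recall \Carcond{} and state its sample complexity. Next, we implement its oracle. Finally, we show how to do without the oracle.

\subsection{Efficient Pure Exploration Algorithm: \Carcond}

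For families $\cG,\cF$ of the form $\cM(A,R)$ and a matrix $Q\in[0,1]^{m\times m}$, let
\[
V(\cG,\cF,Q):=\max_{x\in\conv\cG}\ \min_{y\in\conv\cF} f(x,y,Q).
\]
The oracle $\Oracle_\varepsilon$ receives each family through its sets $A,R$, and returns a number satisfying
\begin{equation}\label{eq:oracle}
V(\cG,\cF,Q)-\varepsilon\le \Oracle_\varepsilon(\cG,\cF,Q)\le V(\cG,\cF,Q).
\end{equation}
Both $V$ and $\Oracle_\varepsilon$ equal $-\infty$ when $\cG$ is empty.

Algorithm~\ref{alg:car} keeps sets $A$, $R$ and $U$ of accepted, rejected and undecided edges.\footnote{This is Algorithm~2 of \citet{cdhz}, with the epoch loop written through $\varepsilon_t$. We read it as their proof does: rejections accumulate within a round, the current accepted set is returned, and sample counts include the current round.} In round $t$, a pair with $T$ samples has confidence radius $\sqrt{\ln(4Kt^3/\delta)/(2T)}$. On pairs, the entries of $\bar P_t$ and $\underline P_t$ are the empirical means plus and minus this radius, truncated to $[0,1]$. Their other entries are the known entries of $P$. A pair that has been sampled in every round has radius
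\[
c_t:=\sqrt{\frac{\ln(4Kt^3/\delta)}{2t}}.
\]

\begin{algorithm}[ht]
\caption{\Carcond{} \citep{cdhz}}\label{alg:car}
\begin{algorithmic}[1]
\STATE $A\leftarrow\emptyset$, $R\leftarrow\emptyset$, $U\leftarrow E$
\FOR{$t=1,2,\dots$}
\STATE $\varepsilon_t\leftarrow2^{-q}$, where $q$ is the least positive integer with $t\le4^q$
\STATE Play one duel of each pair contained in $U$, and compute $\bar P_t,\underline P_t$
\STATE $\cF\leftarrow\cM(A,R)$ \quad // fixed for the whole round
\FOR{$e\in U$}
\STATE $\In\leftarrow\{M\in\cF:e\in M\}$, \ $\Ex\leftarrow\{M\in\cF:e\notin M\}$
\STATE \textbf{if} $\Oracle_{\varepsilon_t}(\In,\cF,\underline P_t)>\Oracle_{\varepsilon_t}(\Ex,\cF,\bar P_t)+\varepsilon_t$ \textbf{then} move $e$ from $U$ to $A$
\STATE \textbf{else if} $\Oracle_{\varepsilon_t}(\Ex,\cF,\underline P_t)>\Oracle_{\varepsilon_t}(\In,\cF,\bar P_t)+\varepsilon_t$ \textbf{then} move $e$ from $U$ to $R$
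\STATE \textbf{if} $|A|=\ell$ \textbf{then return} $A$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Sample complexity for \Carcond}
The bound is expressed through the gaps of \citet{cdhz}, which we write using the symmetric difference $\triangle$.

\begin{definition}[Condorcet gap]\label{def:gap}
For an edge $e$ and a pair $\{e,e'\}$, let
\[
\Delta_e:=\min\big\{f(M_*,M,P)-\tfrac12:\ M\in\cM,\ e\in M\triangle M_*\big\},
\qquad
\Delta_{e,e'}:=\max\{\Delta_e,\Delta_{e'}\}.
\]
\end{definition}

An empty minimum is $\infty$, and every other gap lies in $(0,\frac12]$. Put
\[
\tau(\Delta):=\left\lceil\frac{1000}{\Delta^2}\ln\frac{K}{\delta\Delta^2}\right\rceil,
\qquad \tau(\infty):=1.
\]
A pair has infinite gap only if one of its edges lies in no matching of $\cM$. Such a pair is charged the one duel that it receives in the first round, on both sides of Eq.~\eqref{eq:bound} below.

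\begin{theorem}[\Carcond; Theorem~4 of \citealp{cdhz}]\label{thm:car}
Let the oracle satisfy Eq.~\eqref{eq:oracle}. With probability at least $1-\delta$, \Carcond{} outputs $M_*$, and the number of duels it plays is at most
\begin{equation}\label{eq:bound}
\sum_{\text{pairs }\{e,e'\}}\tau(\Delta_{e,e'})
=O\Bigg(\sum_{j=1}^{\ell}\ \sum_{\substack{e,e'\in E_j\\ e\ne e'}}
\frac1{\Delta_{e,e'}^2}\ln\frac{K}{\delta\Delta_{e,e'}^2}\Bigg).
\end{equation}
\end{theorem}

The four oracle calls for an edge $e$ give the endpoints of two confidence intervals, and the two quantities that they estimate are at least $\Delta_e$ apart. The proof is in Appendix~\ref{app:car}.

\subsection{Implementation of Oracle}

Algorithm~\ref{alg:play} repeatedly computes a best response $z_k$ to an auxiliary point $u_k$. Only the responses are averaged, so $u_k$ does not have to be a mixture of matchings. It is enough to keep its coordinates in $[0,1]$.

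\begin{algorithm}[ht]
\caption{$\Play(Z,W,b,\varepsilon)$}\label{alg:play}
\begin{algorithmic}[1]
\STATE \textbf{Input:} nonempty $Z\subseteq\{0,1\}^d$, matrix $W=-W^T\in[-1,1]^{d\times d}$, bonus $b\in\mathbb R^d$, accuracy $\varepsilon>0$
\STATE $N\leftarrow\lceil d^4/\varepsilon^2\rceil$, \ $\eta\leftarrow\varepsilon/d^3$, \ $u_1\leftarrow0$
\FOR{$k=1,\dots,N$}
\STATE Choose $z_k\in Z$ maximizing $z^T(Wu_k+b)$
\STATE $u_{k+1}\leftarrow u_k+\eta W(z_k-u_k)$, with each coordinate truncated to $[0,1]$
\ENDFOR
\STATE \textbf{return} $\bar z=\frac1N\sum_{k=1}^N z_k$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\Play; after \citealp{jn}]\label{lem:play}
The output of Algorithm~\ref{alg:play} satisfies
\[
w^TW\bar z+b^T(w-\bar z)\le\varepsilon\qquad\text{for all }w\in\conv Z.
\]
\end{lemma}

A \emph{matching computation} is the maximization of a linear function over a family $\cM(A,R)$. It takes polynomial time (Appendix~\ref{app:prelim}). Running \Play{} for both players at once, with no bonus, gives the oracle.

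\begin{corollary}[Oracle]\label{cor:oracle}
For $\varepsilon\in(0,1]$, an oracle satisfying Eq.~\eqref{eq:oracle} can be implemented with $O(m^4/\varepsilon^2)$ matching computations and matrix-vector products. Round $t$ of \Carcond{} then takes $O(m^5t)$ such operations.
\end{corollary}

As in \citet{cdhz}, the time per round is polynomial in the size of the graph and in $1/\varepsilon_t=\Theta(\sqrt t)$. Both proofs are in Appendix~\ref{app:oracle}.

\subsection{Further Simplification through a Bonus Test}

\Carcond{} forces an edge in, forces it out, and compares the two game values. Algorithm~\ref{alg:bonus} instead offers a bonus of $4c_t$ for using the edge, and counts how often the offer is taken. For an edge of $M_*$, the bonus outweighs the estimation error. For any other edge, it is too small to compensate for a gap above $8c_t$. Below, $\hat p_t(e,e')$ is the fraction of the first $t$ duels of $\{e,e'\}$ won by $e$, and $\mathbf 1_e$ is the unit vector of $e$.

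\begin{algorithm}[ht]
\caption{\Bonus}\label{alg:bonus}
\begin{algorithmic}[1]
\STATE $F\leftarrow E$
\FOR{$t=1,2,\dots$}
\STATE Play one duel of each pair contained in $F$
\STATE $W_{e,e'}\leftarrow(\hat p_t(e,e')-\frac12)/\ell$ on these pairs, and $W_{e,e'}\leftarrow0$ elsewhere
\STATE $Z\leftarrow\{M\in\cM:M\subseteq F\}$ \quad // fixed for the whole round; report failure if empty
\FOR{$e\in F$}
\STATE $\bar z\leftarrow\Play(Z,W,4c_t\mathbf 1_e,c_t)$
\STATE \textbf{if} $\bar z_e<\frac12$ \textbf{then} delete $e$ from $F$
\ENDFOR
\STATE \textbf{if} $|F|=\ell$ \textbf{then return} $F$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\Bonus]\label{thm:bonus}
With probability at least $1-\delta$, \Bonus{} outputs $M_*$ within the number of duels in Eq.~\eqref{eq:bound}. Round $t$ takes $O(m^5t)$ matching computations and matrix-vector products.
\end{theorem}

The proof, in Appendix~\ref{app:bonus}, uses neither Theorem~\ref{thm:car} nor Corollary~\ref{cor:oracle}.

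\section{Conclusion and Future Work}

We have derived the guarantee of \Carcond{} from one comparison of intervals and one telescoping sum, and have shown that a bonus test attains it without a max-min oracle. Both algorithms sample every surviving pair in every round. It would be interesting to combine the bonus test with the more selective sampling that is known for a single position \citep{maiti,saad}.

\appendix
\section*{Appendix}

\section{Preliminaries}\label{app:prelim}

\subsection{Matching computations}

Given real edge weights, the Hungarian method \citep{kuhn,munkres} finds a maximum-weight matching among those that cover all positions, or reports that there is none, in polynomially many arithmetic operations. To optimize over $\cM(A,R)$, first delete $R$ and, for each edge of $A$, the other edges at its position.

\subsection{Concentration}

Hoeffding's inequality \citep{hoeffding} states that the mean of $t$ independent Bernoulli$(p)$ variables differs from $p$ by more than $c$ with probability at most $2e^{-2tc^2}$. We draw the outcomes of all duels in advance, so that $\hat p_t(e,e')$ is defined for every pair and every $t$. Let $\cN$ be the event that $|\hat p_t(e,e')-p_{e,e'}|\le c_t$ for all pairs and all $t\ge1$.

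\begin{lemma}[Confidence radius]\label{lem:radius}
We have $\Pr\{\cN\}\ge1-\delta$. Moreover, $8c_{\tau(\Delta)}<\Delta$ for all $\Delta\in(0,\frac12]\cup\{\infty\}$.
\end{lemma}

\begin{proof}
By a union bound, $\cN$ fails with probability at most $K\sum_{t\ge1}\delta/(2Kt^3)\le\delta$. For finite $\Delta$, put $L=\ln(K/(\delta\Delta^2))\ge\ln4$ and $t=\tau(\Delta)$, so that $1000L\le t\Delta^2\le2000L$. Then
\[
\ln(4Kt^3/\delta)\le\ln4+3L+3\ln(2000L)\le30L,
\]
and hence $64c_t^2\le960L/t<\Delta^2$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:car}}\label{app:car}

\begin{proof}
Assume $\cN$, and consider a round $t$ with $M_*\in\cF$, as is the case for $t=1$. If two matchings of $\cF$ use different edges at a position, then both edges were undecided at the start of the round: an accepted edge lies in both matchings, and a rejected edge in neither. This pair therefore has radius $c_t$. If they use the same edge, the corresponding entry of all three matrices is $\frac12$. Averaging over the positions gives, for $x,y\in\cF$,
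\[
f(x,y,P)-2c_t\le f(x,y,\underline P_t)\le f(x,y,P)\le f(x,y,\bar P_t)\le f(x,y,P)+2c_t.
\]
These inequalities pass to convex combinations, and then to max-min values. By Eq.~\eqref{eq:oracle}, for every nonempty $\cG\subseteq\cF$ given to the oracle, the interval
\[
I(\cG):=\big[\Oracle_{\varepsilon_t}(\cG,\cF,\underline P_t),\ \Oracle_{\varepsilon_t}(\cG,\cF,\bar P_t)+\varepsilon_t\big]
\]
contains $V(\cG,\cF,P)$, and both endpoints are within $2c_t+\varepsilon_t$ of this value. This distance is at most $4c_t$, since $\varepsilon_t\le t^{-1/2}\le2c_t$. For $\cG=\emptyset$, the interval is the single point $-\infty$.

The algorithm decides an edge $e$ exactly when $I(\In)$ and $I(\Ex)$ are disjoint, and it chooses the family with the higher interval. Let $\cG^+$ be the one of $\In,\Ex$ that contains $M_*$, and let $\cG^-$ be the other. Every $M\in\cG^-$ has $e\in M\triangle M_*$. Taking $x=M_*$ in the first game below and $y=M_*$ in the second gives
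\[
V(\cG^+,\cF,P)\ge\tfrac12,\qquad V(\cG^-,\cF,P)\le\tfrac12-\Delta_e.
\]
So if the intervals are disjoint, then $I(\cG^+)$ is the higher one, and they are disjoint whenever $\Delta_e>8c_t$.

By induction on $t$, every decision agrees with $M_*$. By Lemma~\ref{lem:radius}, no edge $e$ enters a round $t>\tau(\Delta_e)$ undecided. Hence the algorithm stops with $A\subseteq M_*$ and $|A|=\ell$, that is, with $A=M_*$. A pair is sampled only while both its edges are undecided, and therefore at most $\tau(\Delta_{e,e'})$ times.
\end{proof}

\subsection{Details for the oracle implementation}\label{app:oracle}

\begin{proof}[Proof of Lemma~\ref{lem:play}]
Fix $w\in\conv Z$ and put $g_k=W(z_k-u_k)$. Skew-symmetry gives $u_k^TWu_k=0$ and $-u_k^TWz_k=z_k^TWu_k$. Together with the choice of $z_k$, this yields
\begin{equation}\label{eq:key}
(w-u_k)^Tg_k=w^TWz_k+(z_k-w)^TWu_k\ \ge\ w^TWz_k+b^T(w-z_k).
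\end{equation}
Each coordinate of $g_k$ lies in $[-d,d]$, so $\|g_k\|_2^2\le d^3$. Truncation to $[0,1]$ moves no coordinate away from $w$, so
\[
\|u_{k+1}-w\|_2^2\le\|u_k-w\|_2^2-2\eta\,(w-u_k)^Tg_k+\eta^2d^3.
\]
Summing over $k$, and using Eq.~\eqref{eq:key} and $\|u_1-w\|_2^2\le d$, we obtain
\[
w^TW\bar z+b^T(w-\bar z)\le\frac{d}{2\eta N}+\frac{\eta d^3}{2}\le\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
One matching computation detects whether $\cG$ is empty. Suppose that it is not. Then $\cF$ is also nonempty in every call of \Carcond{}, since $\cG\subseteq\cF$. Compute
\[
(\bar x,\bar y)=\Play(\cG\times\cF,W,0,\varepsilon),\qquad
W=\frac1\ell\begin{pmatrix}0&Q\\-Q^T&0\end{pmatrix}.
\]
Here $d=2m$, and each step takes two matching computations. With $w=(x,y)$, Lemma~\ref{lem:play} reads
\[
f(\bar x,y,Q)\ge f(x,\bar y,Q)-\varepsilon\qquad\text{for all }x\in\conv\cG,\ y\in\conv\cF.
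\]
Choose $x$ attaining $V=V(\cG,\cF,Q)$, so that $f(x,\bar y,Q)\ge V$. Then $\min_y f(\bar x,y,Q)\ge V-\varepsilon$, and this minimum is at most $V$ because $\bar x\in\conv\cG$. The oracle finds it by one more matching computation and returns it. Finally, round $t$ makes at most $4m$ oracle calls, and $\varepsilon_t^{-2}\le4t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bonus}}\label{app:bonus}

\begin{proof}
Assume $\cN$, and consider a round $t$ with $M_*\in Z$, as is the case for $t=1$. In the call of \Play{} for an edge $e$, let $\varphi$ be the fraction of the matchings $z_k$ that disagree with $M_*$ on $e$. If $\varphi<\frac12$, the test is right: it keeps $e$ when $e\in M_*$ and deletes $e$ otherwise. If $\Delta_e=\infty$ then $\varphi=0$, so suppose that $\Delta_e$ is finite.

Every pair contained in $F$ has $t$ samples, so $M_*^TWz_k\ge f(M_*,z_k,P)-\frac12-c_t$. Averaging over $k$ gives $M_*^TW\bar z\ge\varphi\Delta_e-c_t$. Lemma~\ref{lem:play} with $w=M_*$ now yields
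\[
\varphi\,(\Delta_e\pm4c_t)\le2c_t,
\]
with the plus sign if $e\in M_*$ and the minus sign otherwise. With the plus sign, $\varphi<\frac12$ always. With the minus sign, $\varphi<\frac12$ once $\Delta_e>8c_t$. By induction, no edge of $M_*$ is ever deleted. By Lemma~\ref{lem:radius}, every other edge $e$ is deleted by round $\tau(\Delta_e)$. Thus the output is $M_*$.

In each pair, the larger gap is attained by an edge outside $M_*$. Indeed, if $e'\in M_*$, then its partner $e$ is not in $M_*$, and every matching containing $e$ omits $e'$, so $\Delta_{e'}\le\Delta_e$. Each pair is therefore sampled at most $\tau(\Delta_{e,e'})$ times. Finally, round $t$ calls \Play{} at most $m$ times, with $d=m$ and $c_t^{-2}\le2t$.
\end{proof}

\end{document}
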